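\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Universal Optimality of the Geometric Mechanism by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A count published under differential privacy must be noisy, and its
readers may disagree about which errors matter most. Ghosh, Roughgarden,
and Sundararajan proved that the publisher need not choose among them.
By post-processing the output of the \emph{geometric mechanism}, every
user with a prior and a monotone loss function does as well as it would
with a private mechanism designed for it alone.

We give a short, elementary proof of this theorem in full generality.
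Given any competing private mechanism, we write down a post-processing
of the geometric mechanism, and couple the two so that \emph{the
post-processed answer always lies between the true count and the
competitor's answer}. The only calculation is a pair of one-line
inequalities. The proof needs no linear programming, matrix inversion,
or perturbation argument, and it never examines an optimal mechanism.
\end{abstract}

\section{Introduction}

Statistical agencies routinely publish counts taken from sensitive
records, such as the number of residents of a town who have a certain
illness. Differential privacy~\cite{DMNS} protects the people counted.
For a parameter $\alpha\in[0,1]$, it requires that replacing one record
leave every output with at least an $\alpha$ fraction of its former
probability. Many mechanisms meet this requirement, and one might expect
the best of them to depend on what a user already knows and on how it
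weighs errors. Ghosh, Roughgarden, and Sundararajan~\cite{GRS} showed
that adding two-sided geometric noise is best for all users at once,
provided each may reinterpret the output. Their proof, and the simpler
one of Gupte and Sundararajan~\cite{GS}, first work out the structure of
a user's optimal mechanism and then show that a mechanism with this
structure can be obtained from the geometric one. \emph{Our aim is to
prove the theorem without either step, by improving directly on an
arbitrary competitor.}

\section{Model}

We use the model of~\cite{GRS}.

\subsection{Differential Privacy}

A count query on a database with $n\ge1$ rows has a result in
$N=\{0,\ldots,n\}$. An \emph{oblivious mechanism} $x$ sees only this
result. It has a countable range, and on result $i$ it responds $r$ with
probability $x_{ir}$. We call this distribution \emph{row $i$} of $x$.
The mechanism is \emph{$\alpha$-differentially private} if
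\begin{equation}\label{eq:dp}
\alpha\,x_{ir}\le x_{jr}
\qquad\text{for all $r$ and all $i,j\in N$ with $|i-j|=1$.}
\end{equation}

\begin{example}[Geometric Mechanism]
For $\alpha<1$, the \emph{$\alpha$-geometric mechanism} $g$ has range
$\mathbb Z$ and probabilities
$g_{ik}=\frac{1-\alpha}{1+\alpha}\,\alpha^{|k-i|}$. Its adjacent rows
satisfy
\begin{equation}\label{eq:geo}
g_{(j+1)k}=\alpha\,g_{jk}\quad\text{for }k\le j,
\qquad\qquad
g_{jk}=\alpha\,g_{(j+1)k}\quad\text{for }k>j,
\end{equation}
so it is $\alpha$-differentially private. At $\alpha=0$ it reports the
true result. At $\alpha=1$ the formula degenerates, and we let $g$ be any
mechanism that ignores its input.
\end{example}

\subsection{Utility Model}

A \emph{user} has a prior $p$ on $N$ and a nonnegative loss function
$l(i,r)$. The loss is \emph{monotone}: for each $i$, it is nondecreasing
in $|i-r|$. The user evaluates a mechanism by its expected loss,
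\begin{equation}\label{eq:loss}
L(x)=\sum_{i\in N}p_i\sum_r x_{ir}\,l(i,r).
\end{equation}
The prior need not have full support, and the loss need not be strictly
monotone.

\subsection{User Post-Processing}

A \emph{remap} $y$ replaces a response $k$ by $r\in N$ with probability
$y_{kr}$. (Values outside $N$ would not help, since the nearest point of
$N$ is closer to every possible result.) Applied to $g$, it induces the
mechanism $(y\circ g)_{ir}=\sum_k g_{ik}y_{kr}$, which
inherits~\eqref{eq:dp} by linearity. A remap is \emph{optimal} for a user
if it minimizes $L(y\circ g)$ over all remaps. One always exists: send
each $k$ to an $r\in N$ that minimizes $\sum_i p_i\,g_{ik}\,l(i,r)$.

\section{Main Result and Discussion}

The theorem we prove is the main result of~\cite{GRS}.

\begin{theorem}[Ghosh, Roughgarden, and Sundararajan]\label{thm:main}
Fix $n\ge1$ and $\alpha\in[0,1]$. If $y^u$ is an optimal remap of the
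$\alpha$-geometric mechanism $g$ for a user $u$, then $y^u\circ g$ has
the least expected loss for $u$ among all oblivious,
$\alpha$-differentially private mechanisms with range $N$.
\end{theorem}

We obtain it from a stronger statement that mentions neither priors nor
losses.

\begin{theorem}[Coupling]\label{thm:couple}
For every oblivious, $\alpha$-differentially private mechanism $x$ with
range $N$, there is a remap $y$ of $g$ with the following property. For
each $i\in N$, one can jointly draw $A$ from row $i$ of $x$ and $B$ from
row $i$ of $y\circ g$ so that always
\[
i\le B\le A\qquad\text{or}\qquad A\le B\le i.
\]
\end{theorem}

The remap is built from the competitor $x$, and the same remap serves
every user. It need not reproduce $x$, and in general no remap can
(Example~\ref{ex:rr}). Asking only for an improvement on $x$ is what
lets us treat all private mechanisms alike, optimal or not.

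\section{Related Work}

The original proof~\cite{GRS} takes an optimal vertex of a user-specific
linear program. A perturbation argument restricts which privacy
constraints are tight in each row, an algebraic argument compares
successive rows, a dimension count fixes the number of slack constraints,
and an induction over columns identifies the vertex as a remap of $g$. A
limiting argument then covers degenerate priors and losses.

Gupte and Sundararajan~\cite{GS} give the simplest earlier proof that we
know, and treat minimax users. Using determinants and Cramer's rule, they
characterize the private mechanisms that are remaps of $g$ by an
inequality on three consecutive entries of a column. They then select an
optimal mechanism with the help of a secondary objective, constrain its
adjacent rows by perturbation, and deduce that it satisfies the
inequality. Our proof dispenses with both the characterization and the
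analysis of an optimum.

Schmutte and Yoder~\cite{SY} prove that $g$ is optimal for a broad class
of monotone decision problems. They describe the posteriors that a
private mechanism can induce, introduce a new order on information
structures, and prove a general comparison theorem for that order. Awan
and Ramasethu~\cite{AR} prove stochastic dominance results in which the
competitors are restricted to additive noise. For other queries, Brenner
and Nissim~\cite{BN} show that universally optimal mechanisms often do
not exist, and Fernandes et al.~\cite{FMPD} study the question for metric
differential privacy.

The ingredients of our proof have precedents in statistics.
Lehmann~\cite{Leh} compares two experiments by matching their quantiles
and asking that the match be monotone in the unknown parameter. In
extending his theorem, Quah and Strulovici~\cite{QS} replace an action
that decreases with the parameter by a single action that is at least as
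good for every parameter value. Lemma~\ref{lem:between} is an elementary
instance of that idea. Awan and Slavkovi\'c~\cite{AS} smooth geometric
noise with a uniform variable to obtain most powerful private tests.
Lemma~\ref{lem:monotone} is a form of the comparison behind their result;
see also Awan and Vadhan~\cite[Corollary~4.3]{AV}.
Lemma~\ref{lem:simulate} is the standard randomized quantile transform.

Our contribution is to combine these ideas into a direct proof of
Theorem~\ref{thm:main}. As noted in~\cite{SY}, Lehmann's theorem does not
apply as it stands, because a private mechanism need not have monotone
likelihood ratios. The argument below needs no such property of $x$, and
it invokes none of the results above.

\section{Proof of Main Result}\label{sec:proof}

Fix a competitor $x$ as in Theorem~\ref{thm:couple}, and assume for now
that $0<\alpha<1$. We proceed in three steps.
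\begin{enumerate}
\item From the response of $g$, the user simulates for each $j\in N$ the
answer $A_j$ that $x$ would give if the true result were $j$.
\item Privacy of $x$ forces $A_j$ to be nonincreasing in $j$.
\item The user reports the point where this sequence crosses the
diagonal. That point lies between $j$ and $A_j$ for every $j$, and so in
particular for the true result.
\end{enumerate}

Let $F_j(r)=\sum_{s\le r}x_{js}$ be the distribution function of row $j$
of $x$. On receiving the response $K$ of $g$, the user draws an
independent $U$ uniformly from $(0,1)$ and computes, for all $j\in N$,
\[
V_j=\sum_{k<K}g_{jk}+U\,g_{jK},
\qquad\qquad
A_j=\min\{r\in N: V_j\le F_j(r)\}.
\]
It then reports
\[
B=\min\{j\in N: A_j\le j\}.
\]
The minima exist because $V_j\le1=F_j(n)$ and $A_n\le n$. The procedure
sees the true result only through $K$, so it defines a remap $y$ of $g$.

\begin{lemma}\label{lem:simulate}
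If the true result is $i$, then $A_i$ is distributed as row $i$ of $x$.
\end{lemma}

\begin{proof}
Cut $(0,1)$ into consecutive intervals of lengths $g_{ik}$, for
$k\in\mathbb Z$. The response $K$ selects each interval with probability
equal to its length, and $V_i$ is a uniform point of the selected
interval. Hence $V_i$ is uniform on $(0,1)$, and
$\Pr[A_i\le r]=\Pr[V_i\le F_i(r)]=F_i(r)$ for all $r\in N$.
\end{proof}

The second step is where we use the privacy of $x$ and the form of $g$.

\begin{lemma}\label{lem:monotone}
For all values of $K$ and $U$, we have $A_0\ge A_1\ge\cdots\ge A_n$.
\end{lemma}

\begin{proof}
Fix $j<n$ and let $r=A_j$, so that $V_j\le F_j(r)$. It suffices to show
that $V_{j+1}\le F_{j+1}(r)$. If $K\le j$, then $V_j$ and $V_{j+1}$
involve only responses $k\le j$, so by~\eqref{eq:geo},
\[
V_{j+1}=\alpha V_j\le\alpha F_j(r)\le F_{j+1}(r).
\]
If $K>j$, then $1-V_j=\sum_{k>K}g_{jk}+(1-U)g_{jK}$ involves only
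responses $k>j$, as does $1-V_{j+1}$, so by~\eqref{eq:geo},
\[
\alpha(1-V_{j+1})=1-V_j\ge1-F_j(r)\ge\alpha\bigl(1-F_{j+1}(r)\bigr).
\]
The last inequality of each display is~\eqref{eq:dp}, summed over the
responses at most $r$ in the first case and over those above $r$ in the
second.
\end{proof}

\begin{lemma}\label{lem:between}
For every $i\in N$, either $A_i\le B\le i$ or $i\le B\le A_i$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:monotone}. If $i\ge B$, then
$A_i\le A_B\le B\le i$. If $i<B$, then $A_{B-1}>B-1$ by the minimality of
$B$, and so $i<B\le A_{B-1}\le A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
For $0<\alpha<1$, draw $K$ from row $i$ of $g$, take $A=A_i$, and apply
Lemmas~\ref{lem:simulate} and~\ref{lem:between}. For $\alpha=0$, the
mechanism $g$ reveals $i$, and we report $B=i$. For $\alpha=1$, all rows
of $x$ are equal, so the remap can sample from this common row, and we
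take $A=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism $y^u\circ g$ is oblivious and $\alpha$-differentially
private, with range $N$. Let $x$ be any such mechanism, and take $y$ from
Theorem~\ref{thm:couple}. For each $i$, monotonicity of the loss gives
$l(i,B)\le l(i,A)$. Taking expectations and averaging over the prior
gives $L(y\circ g)\le L(x)$. Since $y^u$ is an optimal remap,
$L(y^u\circ g)\le L(y\circ g)\le L(x)$.
\end{proof}

\section{Discussion}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Improving a Competitor}

A small case shows what the remap does to a mechanism that cannot be
obtained from $g$.

\begin{example}[Randomized Response]\label{ex:rr}
Let $n=2$ and $\alpha=1/2$, and let $x$ be the mechanism on the left
below. Our remap reports $0$ if $K+U\le1/2$, reports $2$ if $K+U>5/2$,
and reports $1$ otherwise. It induces the mechanism on the right:
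\[
x=\begin{pmatrix}1/2&1/4&1/4\\1/4&1/2&1/4\\1/4&1/4&1/2\end{pmatrix},
\qquad
y\circ g=\begin{pmatrix}1/2&3/8&1/8\\1/4&1/2&1/4\\1/8&3/8&1/2\end{pmatrix}.
\]
In each row, probability has moved only toward the diagonal. No remap of
$g$ equals $x$: the inequality $5g_{1k}\ge2(g_{0k}+g_{2k})$ holds in every
column of $g$ and is preserved by remapping, but it fails in column $0$
of $x$.
\end{example}

Because the improvement holds row by row, it also benefits a user who
minimizes the worst expected loss over a set of possible results. This
recovers the minimax optimality theorem of~\cite{GS}. And because $B$ and
$A$ never lie on opposite sides of $i$, the loss may treat overestimates
and underestimates differently. It need only be nondecreasing as $r$
moves away from $i$ in each direction.

\subsection{Additive Privacy}

Ghosh et al.\ ask whether their theorem has an analog for the additive
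variant of differential privacy. The same three steps give one, with a
real-valued response. Fix $\epsilon>0$ and $\delta\in[0,1)$. An oblivious
mechanism is \emph{$(\epsilon,\delta)$-differentially private} if its
response distributions satisfy $P_i(S)\le e^{\epsilon}P_j(S)+\delta$ for
every event $S$ whenever $|i-j|=1$. Define the nondecreasing function
\[
\varphi(v)=\max\{0,\;e^{-\epsilon}(v-\delta),\;1-\delta-e^{\epsilon}(1-v)\}.
\]
We use the following fact from~\cite[Proposition~3.8, Theorem~3.9, and
Corollary~3.10]{AV}. There is a continuous distribution function $H$, the
\emph{Tulap} distribution of~\cite{AS}, such that $H(t-1)=\varphi(H(t))$
whenever $H(t)<1$, and such that adding noise drawn from $H$ to a count
is $(\epsilon,\delta)$-differentially private.

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:couple} hold for
$(\epsilon,\delta)$-differential privacy, with $g$ replaced by the
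mechanism that adds noise drawn from $H$, and with measurable remaps.
\end{proposition}

\begin{proof}
Given the response $T$, set $V_j=H(T-j)$. Define $A_j$ and $B$ as in
Section~\ref{sec:proof}, except that $A_j=n$ when $V_j=1$. If the true
result is $i$, then $V_i$ is uniform because $H$ is continuous, so
Lemma~\ref{lem:simulate} holds.

For Lemma~\ref{lem:monotone}, the inequality $A_{j+1}\le A_j$ is trivial
when $V_j=1$. Otherwise $V_{j+1}\le V_j<1$, and with $r=A_j$ we have
\[
V_{j+1}=\varphi(V_j)\le\varphi(F_j(r))\le F_{j+1}(r).
\]
The last inequality is the privacy of $x$, applied to $\{0,\ldots,r\}$
and to its complement. Hence $A_{j+1}\le r$. The rest of the argument is
unchanged.
\end{proof}

\section{Future Directions}

The proof relies on the linear order of the query results, both to match
quantiles and to find a crossing point. The impossibility results
of~\cite{BN} rule out an exact analog for sums and histograms. Can a
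coupling that only approximately preserves distance to the truth give a
simultaneous approximation guarantee for such queries? Can one do so for
users with priors over databases, for whom~\cite{GRS} shows that exact
simultaneous optimality fails?

\end{document}
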